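# Inductive Kernel Learning with an Optimal Number of Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many data points are needed to represent a learned kernel function. Jain, Kulis and Dhillon showed that learning a linear transformation kernel with a convex spectral regularizer yields a solution $W^*=\alpha I+\Phi S\Phi^\top$, an expansion over all $n$ training points. We prove that, for $\alpha>0$, their formula can be applied to only $O(s\|(W^*/\alpha)^{1/2}-I\|_F^2/\epsilon^2)$ of the points. The regularizer does not increase, and every $s\times s$ principal submatrix of the learned kernel matrix is preserved within a factor $1\pm\epsilon$. For $s=2$ this includes every learned distance. The bound is independent of the sample size, the dimension, the input kernel and the constraints, and it needs neither convexity nor invertibility. A refined form of the bound is optimal for every spectrum and every $s\ge2$, up to a constant factor in $\epsilon$. For convex regularizers and distance constraints, we attain it with an algorithm that optimizes only over kernel matrices on the selected points. We also obtain matching bounds for trace-norm dimensionality reduction.

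## 1 Introduction

A linear transformation (LT) kernel has the form $\kappa_W(x,y)=\phi(x)^\top W\phi(y)$, where $W\succeq0$ is learned from side-information. The main theorem of Jain, Kulis and Dhillon [1] reduces the learning of $W$ to the learning of an $n\times n$ kernel matrix, and recovers $W$ from that matrix in closed form. This removes the dependence on the dimension of the feature space. However, the learned kernel has $n^2$ coefficients, and each evaluation involves the whole training set. The remedy proposed in [1, 2] restricts $W$ to a small basis, chosen heuristically and with no bound on what is lost.

In this paper, we strengthen that theorem by replacing the training set with a subset, whose elements we call *landmarks*. Our first result bounds the number of landmarks using only the accuracy and the eigenvalues of the solution. The error is relative, so even very small learned distances are reproduced, and the regularizer suffers no loss. Our second result is a matching lower bound for each prescribed spectrum. It also shows that some error must be allowed if the bound is to be independent of $n$.

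We then show how to find the landmarks without solving the $n\times n$ problem. Finally, we treat regularizers minimized at zero, such as the trace norm. Our contribution is theoretical, and we have not optimized the constants. All proofs appear in the supplementary material that follows the references.

**Related Work:** Earlier results fall into two groups. The first consists of exact representer theorems, for metric learning [1–3, 7, 8], spectral and other matrix regularizers [4, 5], and positive semi-definite operators [6]. These results enlarge the class of admissible problems, but they expand the solution over the entire sample.

The second group concerns sparse approximation. Nyström methods [9] approximate the *input* kernel. Their size is governed by its effective dimension, which can be of order $n$ even when $W^*-\alpha I$ has rank one. Frank–Wolfe coresets [10] approximate a convex objective, with a size that depends on its curvature. Spanning coresets [11, 12] bound distances to a subspace from above, which corresponds to a projection $W$ and a one-sided guarantee. We know of no earlier bound independent of $n$ that gives two-sided relative error for an arbitrary learned kernel.

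Two ingredients of our proof have clear precedents. Measuring progress through the Pythagorean property of a Bregman divergence is standard, and underlies the projection methods of [13–15]. On its own, that argument gives a bound in terms of the LogDet divergence of $W^*$, which diverges as $W^*$ approaches singularity. To reach the optimal bound we mix $W^*$ with an auxiliary matrix. This matrix comes from a determinant local search of the kind used for optimal design and volumetric spanners [16, 17].

## 2 Learning Framework

Let $\kappa(x,y)=\phi(x)^\top\phi(y)$ be an input kernel whose feature space is a real Hilbert space. Write $\Phi=[\phi_1,\dots,\phi_n]$ for the mapped training points and $K=\Phi^\top\Phi$. Fix $\alpha\ge0$. Throughout, $W$ ranges over positive semi-definite operators for which $W-\alpha I$ has finite rank; in finite dimension this is no restriction. The two problems of [1] are

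$$\min_{K_W\succeq0} f(K^{-1/2}K_WK^{-1/2})\quad\text{s.t.}\quad g_i(K_W)\le b_i,\ 1\le i\le m,\tag{1}$$

$$\min_{W\succeq0} f(W)\quad\text{s.t.}\quad g_i(\Phi^\top W\Phi)\le b_i,\ 1\le i\le m.\tag{2}$$

Suppose that $K\succ0$ and $f(W)=\sum_jf_0(\lambda_j(W))$, where $f_0$ is convex and minimized at $\alpha$. Theorem 1 of [1] states that an optimal $K_W^*$ for (1) gives the optimal solution $\alpha I+\Phi K^{-1}(K_W^*-\alpha K)K^{-1}\Phi^\top$ of (2).

For a finite set of points $T$, let $\Phi_T$ hold their features and let $K_T=\Phi_T^\top\Phi_T$. We denote by $\mathcal W_T$ the set of operators $W=\alpha I+\Phi_TS\Phi_T^\top\succeq0$. For these,

$$\kappa_W(x,y)=\alpha\kappa(x,y)+\sum_{i,j\in T}S_{ij}\,\kappa(x,x_i)\,\kappa(x_j,y),\tag{3}$$

so new points need only be compared with $T$. We say that $W'$ is an **$(s,\epsilon)$-approximation** of $W$ on a set of points $X$ if

$$(1-\epsilon)\,\Phi_R^\top W\Phi_R\preceq\Phi_R^\top W'\Phi_R\preceq(1+\epsilon)\,\Phi_R^\top W\Phi_R\qquad\text{for all }R\subseteq X,\ |R|\le s.\tag{4}$$

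### 2.1 Examples of Regularizers and Constraints

Regularizers with $\alpha=1$ include $\|W-I\|_F^2$, the von Neumann divergence $\operatorname{tr}(W\log W-W+I)$, and the LogDet divergence

$$D(W)=\sum_jh(\lambda_j(W)),\qquad h(t)=t-1-\log t.$$

The trace, the rank and $\|W\|_F^2$ have $\alpha=0$.

The usual constraints are controlled by (4) with $s=2$. Each distance $d_W(i,j)=(\phi_i-\phi_j)^\top W(\phi_i-\phi_j)$ changes by a factor in $[1-\epsilon,1+\epsilon]$. A comparison of two distances is therefore preserved whenever their ratio exceeds $(1+\epsilon)/(1-\epsilon)$. Each similarity $\kappa_W(x,y)$ changes by at most $\epsilon\sqrt{\kappa_W(x,x)\kappa_W(y,y)}$. Larger $s$ also covers quantities such as distances between centroids of small groups.

## 3 Analysis

We first describe the regularizers to which our results apply, and the quantity that determines the number of landmarks.

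**Definition 3.1.** *Write $W'\sqsubseteq W$ if, for every $j$, the $j$-th largest eigenvalue of the positive part of $W'-\alpha I$ is at most that of the positive part of $W-\alpha I$, and likewise for the negative parts. A function $f$ with values in $\mathbb R\cup\{+\infty\}$ is **$\alpha$-monotone** if $W'\sqsubseteq W$ implies $f(W')\le f(W)$.*

This class contains $\sum_jf_0(\lambda_j)$ whenever $f_0$ is non-increasing on $[0,\alpha]$ and non-decreasing on $[\alpha,\infty)$, normalized so that $f_0(\alpha)=0$. In particular, it contains the convex spectral functions of [1]. It also contains all Schatten norms of $W-\alpha I$, and hard constraints on its rank.

**Definition 3.2.** *For $\alpha>0$, the **landmark number** of $W$ at scale $\epsilon$ is*

$$N_\epsilon(W)=\sum_j\left\lfloor\frac{\big(\sqrt{\lambda_j(W)/\alpha}-1\big)^2}{\epsilon^2}\right\rfloor\ \le\ \frac{\|(W/\alpha)^{1/2}-I\|_F^2}{\epsilon^2}.$$

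Eigenvalues close to $\alpha$ contribute nothing. An eigenvalue below $\alpha$ contributes at most $1/\epsilon^2$, even if it is zero.

### 3.1 Linear Transformation Kernels on Landmarks

Our main result is the following.

**Theorem 1.** *Let $\alpha>0$, $0<\epsilon\le1$ and $s\ge1$. Let $W^*\succeq0$ be arbitrary, for instance an optimal solution to (2). Let $X$ be a finite set of points, or any set of points if $W^*$ is invertible. Then there is a set $T\subseteq X$ with*

$$|T|\le s\,N_{\epsilon/500}(W^*)$$

*such that*

$$W'=\alpha I+\Phi_TS\Phi_T^\top,\qquad S=K_T^{+}\big(\Phi_T^\top W^*\Phi_T-\alpha K_T\big)K_T^{+},\tag{5}$$

*is an $(s,\epsilon)$-approximation of $W^*$ on $X$. Furthermore, $W'\succeq0$, and $f(W')\le f(W^*)$ for every $\alpha$-monotone $f$.*

Here $K_T^+$ is the pseudo-inverse. When $X$ is the training set, $\Phi_T^\top W^*\Phi_T$ is a principal submatrix of $K_W^*$. Thus (5) is the formula of [1] applied to a submatrix, and letting $\epsilon\to0$ with $s=2$ recovers the exact representation. That exact case follows from eigenvalue interlacing alone (compare [4, 6]); our contribution is the bound on $|T|$.

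For invertible $W^*$ one may also take $X$ to be the whole input domain. The landmarks then come from that domain, and the guarantee holds at all unseen points.

The proof has two stages. A local search first selects a few points that account for the directions in which $W^*$ is nearly singular. We then repeatedly add the points of a set $R$ that violates (4). Each addition raises a suitable LogDet potential by $\Omega(\epsilon^2)$, and the total increase is at most $5\|(W^*/\alpha)^{1/2}-I\|_F^2$.

The next theorem shows that the landmark number is the right measure for every spectrum.

**Theorem 2.** *Let $\alpha>0$, $0<\epsilon\le1/4$, $s\ge2$ and $\lambda_1,\dots,\lambda_k\ge0$. There is an instance of (2), with $K\succ0$ and linear constraints, whose only feasible point $W^*$ has eigenvalues $\lambda_1,\dots,\lambda_k$ and otherwise $\alpha$, and for which the following hold for all subsets $T$ of the training set.*

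*(a) If some $W'\in\mathcal W_T$ is an $(s,\epsilon)$-approximation of $W^*$ on the training set, then $|T|\ge s\,N_{4\epsilon}(W^*)$.*

*(b) For $s=2$, if some $W'\in\mathcal W_T$ merely reproduces all distances $d_{W^*}(i,j)$ within a factor $1\pm\epsilon$, then $|T|\ge N_{4\epsilon}(W^*)$.*

The worst-case number of landmarks for a given spectrum therefore lies between $sN_{4\epsilon}$ and $sN_{\epsilon/500}$. The lower bound holds even if $S$ is chosen freely and the regularizer is allowed to increase.

**Example 1 [Information Theoretic Metric Learning]:** The method of [14] uses $f=D$. Since $\log\lambda\le2(\sqrt\lambda-1)$, we have $(\sqrt\lambda-1)^2\le h(\lambda)$. Hence $O(f(W^*)/\epsilon^2)$ landmarks preserve all distances, including those of unconstrained pairs.

**Example 2 [Removing nuisance directions]:** Suppose $W^*$ shrinks $k$ directions by arbitrary factors and is the identity elsewhere. Then $O(k/\epsilon^2)$ landmarks preserve all distances. Here the LogDet divergence can be arbitrarily large or infinite, and an additive guarantee would say nothing about the distances that $W^*$ makes small.

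**Other Examples:** The bound $O(f(W^*)/\epsilon^2)$ also holds for $\|W-I\|_F^2$ and the von Neumann divergence, whose scalar functions dominate $(\sqrt\lambda-1)^2$. For Schatten norms with $p\ge2$, we have $N_\epsilon(W)\le\|W-I\|_p^p/\epsilon^p$. For the operator norm no such bound exists, by Theorem 2 with $\lambda_1=\dots=\lambda_k=2$ and $\epsilon\le1/10$.

### 3.2 Parameter Reduction

The selection in Theorem 1 uses $W^*$. We now remove this requirement for convex $f$ and distance constraints. By rescaling $W$ and $\phi$, we assume $\alpha=1$.

A constraint $e$ requires $d_W(i,j)\le b_e$ or $d_W(i,j)\ge b_e$, where $b_e>0$ and $\phi_i\ne\phi_j$. With $z_e=(\phi_i-\phi_j)/\sqrt{b_e}$, it reads $\sigma_e(z_e^\top Wz_e-1)\le0$. Here $\sigma_e=1$ for similar pairs and $\sigma_e=-1$ for dissimilar pairs.

We use the following **local search** on a bounded set $Z$ of vectors. It maintains a subset $Z_0$, initially empty, and the operator

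$$M=\Big(I+\tfrac18\sum_{z\in Z_0}zz^\top\Big)^{-1}.$$

If some $z\in Z_0$ has $z^\top Mz<4$, it is deleted. Otherwise, if some $z\in Z$ has $z^\top Mz>16$, it is inserted. If neither applies, the search stops. By the Woodbury identity, these tests need only kernel values.

---

**Algorithm 1** Landmark Kernel Learning

**Require:** $\kappa$, the constraints, $f$, a budget $\tau$, an accuracy $\epsilon$

1. Run the local search on $\{z_e:\sigma_e=1\}$. Let $T$ consist of the endpoints of the selected pairs.
2. For every $e$, set $\omega_e=1+z_e^\top Mz_e$ and $\ell_e(W')=\big(\sigma_e(z_e^\top W'z_e-1)-\epsilon\big)/\omega_e$.
3. Let $\mathcal F=\{W'\in\mathcal W_T:f(W')\le\tau\}$. If some $W'\in\mathcal F$ has $\max_e\ell_e(W')<0$, **return** $W'$.
4. Otherwise, take a probability vector $\pi$ with $\sum_e\pi_e\ell_e(W')\ge0$ for all $W'\in\mathcal F$.
5. Draw $e\sim\pi$, add its endpoints to $T$, and go to step 3.

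---

Step 3 is a convex problem over $|T|\times|T|$ kernel matrices. Indeed, after discarding linearly dependent landmarks, $W'\in\mathcal W_T$ is an affine function of $K'=\Phi_T^\top W'\Phi_T\succeq0$. Its spectrum is that of $K_T^{-1/2}K'K_T^{-1/2}$ padded with ones, as in (1). The vector $\pi$ is a dual certificate for this problem. It exists because the convex set $\{(\ell_e(W'))_e:W'\in\mathcal F\}$ can be separated from the open negative orthant.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $f$ be convex and $1$-monotone, let $0<\epsilon\le1$, and let $W$ be any feasible point with $f(W)\le\tau$. Then Algorithm 1 terminates almost surely. Its output satisfies $f(W')\le\tau$ and meets every constraint with $b_e$ replaced by $(1+\sigma_e\epsilon)b_e$. The expected size of $T$ and the expected number of executions of step 5 are both at most $N_{c\epsilon}(W)$.*

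The algorithm does not know $W$, so it competes with the best feasible point within the budget. By Theorem 2(b), the bound on $|T|$ is optimal up to the value of $c$. This gives a rule with guarantees for choosing the basis in the parameter reduction scheme of [1].

## 4 Trace-norm based Kernel Dimensionality Reduction with Landmarks

The dimensionality reduction method of [1] regularizes by a combination of the trace and the squared Frobenius norm, and POLA [18] uses the latter alone. Both have $\alpha=0$. We handle this case by applying our results to $W^*+\eta I$.

**Corollary 4.** *Let $W^*\succeq0$ have finite rank and eigenvalues $\lambda_j$. Let $X$ be any set of points, $\eta>0$, $0<\epsilon\le1$ and $s\ge1$. There is a set $T\subseteq X$ with*

$$|T|\le s\sum_j\left\lfloor\frac{\big(\sqrt{1+\lambda_j/\eta}-1\big)^2}{(\epsilon/500)^2}\right\rfloor=O\!\left(\frac{s}{\epsilon^2}\min\Big\{\frac{\operatorname{tr}W^*}{\eta},\frac{\|W^*\|_F^2}{\eta^2}\Big\}\right)$$

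*such that the operator $W'$ given by (5) with $\alpha=0$ satisfies $\lambda_j(W')\le\lambda_j(W^*)$ for all $j$, and*

$$\pm\Phi_R^\top(W'-W^*)\Phi_R\preceq\epsilon\,(\Phi_R^\top W^*\Phi_R+\eta K_R)\qquad\text{for all }R\subseteq X,\ |R|\le s.$$

*For $s\ge2$, $\epsilon\le1/4$ and every spectrum, the first bound with $4\epsilon$ in place of $\epsilon/500$ is a lower bound on some instance.*

In particular, the rank, trace and Frobenius norm do not increase. The embedding $x\mapsto S^{1/2}\Phi_T^\top\phi(x)$ takes values in a space of dimension at most $\operatorname{rank}W^*$ and costs $|T|$ kernel evaluations. For $W^*\neq0$ the lower bound diverges as $\eta\to0$. Hence the term $\eta K_R$ is unavoidable when $\alpha=0$, whereas purely relative error is attainable for every $\alpha>0$.

# Supplementary Material

## A Preliminaries

Dividing $W$ by $\alpha$, we assume $\alpha=1$ except in the proof of Corollary 4. All determinants below are of finite-rank perturbations of $I$, so each computation can be carried out in a finite-dimensional subspace.

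**Compression.** For a finite-dimensional subspace $V$, let $P$ be the orthogonal projection onto $V$ and let $Q=I-P$. Define

$$W_V=PWP+Q\succeq0.$$

This map is affine in $W$. It satisfies $z^\top W_Vz=z^\top Wz$ for $z\in V$, and $(W_{V'})_V=W_V$ for $V\subseteq V'$. Since $W_V-I=P(W-I)P$, Cauchy interlacing gives $W_V\sqsubseteq W$.

If $V$ is the range of $\Phi_T$, then $P=\Phi_TK_T^+\Phi_T^\top$, so $W^*_V$ is exactly the operator (5). This proves the last sentence of Theorem 1.

**Truncation.** Fix $W$ and $0<\epsilon\le1$, and put $\delta=\epsilon/8$. Let $\tilde W$ be obtained from $W$ by replacing every eigenvalue in $[1-\delta,1+\delta]$ with $1$, and put

$$\beta=\|\tilde W^{1/2}-I\|_F^2.$$

Then, for every $V$,

$$(1-\delta)\tilde W\preceq W\preceq(1+\delta)\tilde W,\qquad(1-\delta)\tilde W_V\preceq W_V\preceq(1+\delta)\tilde W_V.\tag{6}$$

An eigenvalue $\lambda\notin[1-\delta,1+\delta]$ has $|\sqrt\lambda-1|\ge\epsilon/17$. For $x=(\sqrt\lambda-1)^2/\epsilon^2$ and $c_0>0$, this gives $c_0x\le(c_0+289)x-1\le\lfloor(c_0+289)x\rfloor$. Summing over these eigenvalues,

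$$c_0\beta/\epsilon^2\le N_{\epsilon/\sqrt{c_0+289}}(W).\tag{7}$$

Let $\Pi$ project onto the span of the eigenvectors of $W$ with eigenvalue below $1/2$, and let $k$ be its rank. Since $(1-2^{-1/2})^2>1/12$,

$$k\le12\beta,\qquad I-\Pi\preceq2W.\tag{8}$$

## B Three Lemmas

**Lemma 1.** *Let $Z$ be a bounded set with $z^\top Wz\le1$ for all $z\in Z$. Then the local search terminates, with $|Z_0|\le48\beta$ and $z^\top Mz\le16$ for all $z\in Z$.*

*Proof.* Put $\Sigma=\frac18\sum_{z\in Z_0}zz^\top$. We have $I-M=M\Sigma$, and this operator is bounded above by both $I$ and $\Sigma$. By (8), $\|(I-\Pi)z\|^2\le2$ on $Z$. Whenever no deletion is possible,

$$\frac{|Z_0|}2\le\operatorname{tr}(M\Sigma)\le k+\operatorname{tr}\big((I-\Pi)\Sigma\big)\le k+\frac{|Z_0|}4.$$

So $|Z_0|\le4k\le48\beta$ at such times, and $|Z_0|\le4k+1$ at all times.

Consider $2^{-|Z_0|}\det(I+\Sigma)$. A deletion multiplies it by $2(1-z^\top Mz/8)>1$, and an insertion multiplies it by $(1+z^\top Mz/8)/2>3/2$. It starts at $1$, and by Hadamard's inequality it never exceeds $(1+\sup_Z\|z\|^2)^{4k+1}$. Hence there are finitely many insertions, and at most as many deletions. The bound on $z^\top Mz$ is the stopping rule. ∎

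Let $V_0$ be a finite-dimensional subspace containing $Z_0$, and let $Q_0$ project onto $V_0^\perp$. Relative to $V_0\oplus V_0^\perp$ we have $M=M_0\oplus I$ with $M_0\succ0$. Hence $M_V=M\succeq Q$ for every $V\supseteq V_0$. Our potential is $D(Y_V)$, where

$$Y=\tfrac12(\tilde W+M)\succ0,\qquad Y_V=\tfrac12(\tilde W_V+M)\quad\text{for }V\supseteq V_0.$$

Let $\psi(t)=t^2/(1+t)$, which is increasing and convex on $[0,\infty)$.

**Lemma 2.** *Let $V_0\subseteq V\subseteq V'$. Then $D(Y_{V'})\ge D(Y_V)$. Moreover, for $0\ne z\in V'$, the numbers $y=z^\top Yz$ and $y_V=z^\top Y_Vz$ satisfy*

$$D(Y_{V'})-D(Y_V)\ge\frac1{32}\,\psi\!\left(\frac{|y-y_V|}{\min(y,y_V)}\right).$$

*Proof.* The operator $Y_V$ is block diagonal. Its block on $V$ agrees with that of $Y_{V'}$, and its other block is the identity. Therefore $\operatorname{tr}(Y_V^{-1}Y_{V'}-I)=\operatorname{tr}(Y_{V'}-Y_V)$, and

$$D(Y_{V'})-D(Y_V)=D\big(Y_V^{-1/2}Y_{V'}Y_V^{-1/2}\big)\ge0.$$

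A Rayleigh quotient lies between the extreme eigenvalues, and $h$ is convex and nonnegative. Hence

$$D(Y_{V'})-D(Y_V)\ge h\!\left(\frac{v^\top Yv}{v^\top Y_Vv}\right)\qquad\text{for all }0\ne v\in V'.\tag{9}$$

We use the elementary bounds $h(t)\ge(t-1)^2/(2t)$ for $t\ge1$ and $h(t)\ge(1-t)^2/2$ for $t\le1$. Let $\rho=\max(y,y_V)/\min(y,y_V)$. We must show that the increase is at least $(\rho-1)^2/(32\rho)$.

If $y\ge y_V$, then (9) with $v=z$ gives $h(\rho)\ge(\rho-1)^2/(2\rho)$. If $y<y_V$ and $\rho\le16$, it gives $h(1/\rho)\ge(\rho-1)^2/(2\rho^2)\ge(\rho-1)^2/(32\rho)$.

Finally, suppose $y_V=\rho y$ with $\rho>16$. Then $Qz\ne0$. Put $v=Qz/\|Qz\|\in V'$ and $t=v^\top Yv$, and note that $v^\top Y_Vv=1$. From $Y\succeq Q/2$ we get $\|Qz\|^2\le2y$. Writing $Pz=z-Qz$,

$$y_V=(Pz)^\top Y(Pz)+\|Qz\|^2\le2y+(2t+1)\|Qz\|^2\le4y(1+t).$$

Thus $t\ge\rho/4-1\ge3\rho/16\ge3$. By (9), the increase is at least $h(t)\ge2t/9\ge\rho/24$, which suffices. ∎

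**Lemma 3.** *For every $V\supseteq V_0$, we have $D(Y_V)-D(Y_{V_0})\le5\beta$.*

*Proof.* For large enough $V'$ we have $Y_{V'}=Y$. By Lemma 2, it therefore suffices to bound $D(Y)-D(Y_{V_0})$. Relative to $V_0\oplus V_0^\perp$, write

$$\tilde W=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix},\qquad F=B^\top(A+M_0)^{-1}B.$$

Since $\tilde W\succeq0$, the range of $B$ lies in that of $A$, and $0\preceq F\preceq B^\top A^+B\preceq C$. The Schur complement of the first block of $Y$ is thus $G=\frac12(I+C-F)\succeq\frac12I$.

Put $G_0=\frac12(I+C)$. Concavity of $\log\det$ gives $\log\det G_0-\log\det G\le\frac12\operatorname{tr}(G^{-1}F)\le\operatorname{tr}F$. Therefore

$$D(Y)-D(Y_{V_0})=\operatorname{tr}(G_0-I)-\log\det G\le D(G_0)+\operatorname{tr}F.$$

For the first term, the inequality $h(t)\le(t-1)^2/t$ gives

$$h\Big(\frac{1+\lambda}2\Big)\le\frac{(\lambda-1)^2}{2(1+\lambda)}\le(\sqrt\lambda-1)^2\qquad(\lambda\ge0).$$

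The eigenvalues of $C$ interlace those of $\tilde W$. Hence $D(G_0)\le\|C^{1/2}-I\|_F^2\le\beta$.

For the second term, write $\tilde W^{1/2}=I+E$, so that $\|E\|_F^2=\beta$. Let $v_i\in V_0$ be orthonormal eigenvectors of $A$ for its positive eigenvalues $a_i$. The vectors $u_i=\tilde W^{1/2}v_i/\sqrt{a_i}$ are also orthonormal, and

$$\operatorname{tr}F\le\operatorname{tr}(B^\top A^+B)=\sum_i\frac{\|Q_0\tilde Wv_i\|^2}{a_i}=\sum_i\|Q_0u_i+Q_0Eu_i\|^2.$$

As $u_i$ and $v_i$ are unit vectors,

$$\|Q_0u_i\|\le\operatorname{dist}(u_i,\mathbb Rv_i)=\operatorname{dist}(v_i,\mathbb Ru_i)\le\|v_i-\tilde W^{1/2}v_i\|=\|Ev_i\|.$$

Hence $\operatorname{tr}F\le2\sum_i\|Ev_i\|^2+2\sum_i\|Eu_i\|^2\le4\beta$. ∎

## C Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* Write $W=W^*$, and suppose first that $W$ is invertible. Let $Z$ consist of all vectors $z$ with $z^\top Wz=1$ that are linear combinations of the features of at most $s$ points of $X$. For each $z$, fix such a set of points and call it the support of $z$. The set $Z$ is bounded, so Lemma 1 applies. Let $T$ be the union of the supports of the vectors in $Z_0$, and let $V_0$ be the range of $\Phi_T$.

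Let $V$ denote the current range of $\Phi_T$. As long as some $z\in Z$ has $|z^\top W_Vz-1|>\epsilon$, add its support to $T$. When this process stops, (4) holds by homogeneity. It remains to count the additions.

For such a $z$, put $w=z^\top\tilde Wz$ and $w_V=z^\top\tilde W_Vz$. By (6), $w\le8/7$. If $|w_V-w|\le\epsilon/2$, then $w_V<2$, and (6) would give

$$|z^\top W_Vz-1|\le\delta w_V+\epsilon/2+\delta w\le\epsilon.$$

So $|w_V-w|>\epsilon/2$, that is, $|y_V-y|>\epsilon/4$. Also $y\le(8/7+16)/2<9$. By Lemma 2, the addition raises the potential by at least

$$\frac{\psi(\epsilon/36)}{32}\ge\frac{\epsilon^2}{42624}.$$

By Lemma 3, there are at most $213120\,\beta/\epsilon^2$ additions. Including $Z_0$, we obtain $|T|\le213168\,s\beta/\epsilon^2$. By (7), this is at most $sN_{\epsilon/500}(W)$.

Now let $W$ be singular and $X$ finite. Apply the above to $(1-t)W+tI$ for $0<t<1$. This operator is invertible, and its landmark number is at most that of $W$. Since $X$ has finitely many subsets, one set $T$ works along a sequence $t\to0$. The inequalities (4) pass to the limit. ∎

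*Proof of Corollary 4.* Apply Theorem 1 with $\alpha=\eta$ to the invertible operator $W^*+\eta I$. The resulting approximation is $PW^*P+\eta I=W'+\eta I$, and (4) becomes the stated inequality. The eigenvalue bounds follow from interlacing. The second bound on $|T|$ uses $(\sqrt{1+x}-1)^2\le\min(x,x^2/4)$. The lower bound is Theorem 2(a), proved next, with $\alpha=\eta$ and eigenvalues $\lambda_j+\eta$. ∎

## D Proof of Theorem 2

We build one block for each $\lambda=\lambda_j$, and take the feature space to be the orthogonal sum of the blocks. Put

$$\gamma=(\sqrt\lambda-1)^2,\qquad\nu=\lfloor\gamma/(16\epsilon^2)\rfloor.$$

If $\nu=0$, the block is a line containing one nonzero training point, and $W^*$ acts on it as $\lambda$. Otherwise, let $r=2(s-1)\nu$ and give the block an orthonormal basis $e_0,\dots,e_r$. On this block, set

$$W^*=I+(\lambda-1)uu^\top,\qquad u=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2r}}\sum_{i=1}^re_i.$$

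The training points of the block are $\phi_0=\sqrt{2/(1+\lambda)}\,e_0$ and $\phi_i=(-1)^ie_i$ for $1\le i\le r$.

The matrix $K$ is diagonal and positive definite, and the training points span the feature space. Linear constraints fixing every entry of $\Phi^\top W\Phi$ therefore make $W^*$ the only feasible point. Because the points are orthogonal, every $W'\in\mathcal W_T$ satisfies

$$W'e_i=e_i\qquad\text{for }i\notin T.\tag{10}$$

It suffices to prove each bound within a block with $\nu\ge1$, and then sum over the blocks.

*(a)* Suppose $T$ omits a set $J$ of $s-1$ indices from $\{1,\dots,r\}$. Let $v=(s-1)^{-1/2}\sum_{i\in J}e_i$ and $p=(s-1)/r=1/(2\nu)$. On the orthonormal pair $(e_0,v)$, the quadratic form of $W^*$ has off-diagonal entry and determinant

$$a=\tfrac12(\lambda-1)\sqrt p,\qquad d=1+\tfrac12(\lambda-1)(1+p)\le(\sqrt\lambda+1)^2.$$

The product of its diagonal entries is $d+a^2$. By (10), the corresponding off-diagonal entry of $W'$ is zero. So (4), with $R=J\cup\{0\}$, forces $a^2\le\epsilon^2(d+a^2)$. This gives $a^2\le\frac{16}{15}\epsilon^2(\sqrt\lambda+1)^2$. On the other hand,

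$$a^2=\frac{\gamma}{8\nu}(\sqrt\lambda+1)^2\ge2\epsilon^2(\sqrt\lambda+1)^2,$$

a contradiction. Hence $T$ contains at least $r-(s-2)\ge s\nu$ points of the block.

*(b)* Now $r=2\nu$. For $i\ge1$, direct computation gives $d_{W^*}(0,i)=d_0-(-1)^it$, where

$$d_0=2+\frac{\lambda-1}{4\nu},\qquad t=\frac{\lambda-1}{\sqrt{\nu(1+\lambda)}}.$$

Put $\xi=\sqrt{\gamma/\nu}$, so that $4\epsilon\le\xi<4\sqrt2\,\epsilon\le\sqrt2$. Then $|t|\ge\xi\ge4\epsilon$. From $\lambda-1\le\gamma+2\sqrt\gamma$ we get $d_0\le2+\xi^2/4+\xi/2<4$.

If $T$ omits both an odd and an even index from $\{1,\dots,r\}$, then by (10) both points are at $W'$-distance $\phi_0^\top W'\phi_0+1$ from $\phi_0$. A single number can approximate both $d_0+t$ and $d_0-t$ within a factor $1\pm\epsilon$ only if $|t|\le\epsilon d_0<4\epsilon$, which is false. Hence $T$ contains at least $\nu$ points of the block. ∎

## E Proof of Theorem 3

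The properties of the output follow from the test in step 3, so we only need to bound the number of steps. We use the notation of Sections A and B for the feasible point $W$. Lemma 1 applies in step 1, since $z_e^\top Wz_e\le1$ when $\sigma_e=1$. Let $V_0$ be the range of $\Phi_T$ after step 1. Let $V$ be its range at some visit to step 4.

**A candidate in $\mathcal F$.** Put $\theta=\epsilon/200$, $\Gamma=\Pi M\Pi$ and $W^\circ=W+\theta\Gamma$. Since $0\preceq\Gamma\preceq\Pi$, this perturbation changes only the eigenvalues below $1/2$. It does not decrease them, and it keeps them below $1$. Hence $W^\circ_V\sqsubseteq W^\circ\sqsubseteq W$, and so $W_V^\circ\in\mathcal F$.

From $M\preceq I$ and (8), we get

$$M\preceq2\Gamma+2(I-\Pi)\preceq2\Gamma+4W,\qquad\Gamma\preceq2M+2(I-\Pi)\preceq2M+4W.$$

We compress these inequalities to $V$. Using $M=PMP+Q$ and $W_V^\circ=W_V+\theta P\Gamma P$, we obtain

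$$(1-2\theta)W_V+\tfrac\theta2M\preceq W_V^\circ\preceq(1+4\theta)W_V+2\theta M.\tag{11}$$

**Violations imply progress.** Fix a constraint $e$. Write $z=z_e$, $\mu=z^\top Mz=\omega_e-1$, $w=z^\top\tilde Wz$ and $w_V=z^\top\tilde W_Vz$. Then $y=(w+\mu)/2$ and $y_V=(w_V+\mu)/2$.

If $\sigma_e=1$, then $w\le1/(1-\delta)$ and $\mu\le16$. Put $\Delta_e=\max(w_V-w,0)$. By (6) and (11),

$$z^\top W_V^\circ z\le(1+4\theta)(1+\delta)(w+\Delta_e)+32\theta\le1+\epsilon/2+2\Delta_e.$$

When $\Delta_e>0$, we have $y_V-y=\Delta_e/2$ and $y\le\omega_e$.

If $\sigma_e=-1$, then $w\ge1/(1+\delta)\ge1-\delta$. Put $\Delta_e=\max(1-\delta-w_V,0)$. By (6) and (11),

$$z^\top W_V^\circ z\ge(1-2\theta)(1-\delta)(1-\delta-\Delta_e)+\frac{\theta\mu}2\ge1-\frac\epsilon2-\Delta_e+\frac{\epsilon\mu}{400}.$$

When $\Delta_e>0$, we have $y-y_V\ge\Delta_e/2$ and $y_V\le\omega_e$.

In both cases,

$$\ell_e(W_V^\circ)\le\frac{2\Delta_e}{\omega_e}-\frac\epsilon{400}.\tag{12}$$

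Also, by Lemma 2, adding the endpoints of $e$ raises $D(Y_V)$ by at least $\psi\big(\Delta_e/(2\omega_e)\big)/32$.

**Counting the steps.** Since $W_V^\circ\in\mathcal F$, the choice of $\pi$ and (12) give $\sum_e\pi_e\Delta_e/(2\omega_e)\ge\epsilon/1600$. By Jensen's inequality, the conditional expected increase of the potential in step 5 is at least

$$\psi(\epsilon/1600)/32\ge10^{-8}\epsilon^2.$$

Let $L$ be the number of executions of step 5. Lemma 3 gives $10^{-8}\epsilon^2\,\mathbb E\min(L,t)\le5\beta$ for every positive integer $t$. Hence $\mathbb EL\le5\cdot10^8\beta/\epsilon^2$, and the algorithm terminates almost surely. Finally, $|T|\le2(48\beta+L)$, and (7) gives both claimed bounds with $c=10^{-5}$. ∎
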